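# Prediction with Expert Advice under All Exp-Concave Proper Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known $\beta$-mixable loss, the Aggregating Algorithm has regret at most $(\ln N)/\beta$ against $N$ experts. If one sequence of $T$ forecasts must serve all mixable proper losses, regret of order $T^{1/3}$ is unavoidable (Liu et al., 2026). Every smooth mixable binary proper loss becomes exp-concave under a suitable link (Kamalaruban et al., 2015), so one might expect exp-concave losses to be equally hard. We show that they are not. For binary outcomes, one deterministic strategy that knows neither the loss nor the horizon has regret $(1+o(1))(\ln N+2\ln\ln T)/\beta$ under every exp-concave proper loss, where $\beta$ is the mixability constant of that loss. Both coefficients are optimal. Under bounded losses its regret does not grow with $T$ at all. For an arbitrary link, ignorance of the loss costs $O(\ln T)$, and this order is attained. For $n\ge3$ classes the cost is $T^{(n-3)/(n-1)}$ up to logarithmic factors, so it is polylogarithmic for three classes and polynomial from four classes on.

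## 1 Introduction

A probability forecast is often issued before anyone has decided how to score it. The classical theory of prediction with expert advice instead fixes the loss in advance. If the loss is $\beta$-mixable, the Aggregating Algorithm has regret at most $(\ln N)/\beta$ (Vovk, 1998). If it is $\alpha$-exp-concave, the Weighted Average Algorithm has regret at most $(\ln N)/\alpha$ (Kivinen and Warmuth, 1999). Following van Erven (2012), Kamalaruban et al. (2015) characterized the exp-concave proper composite losses and constructed, for each smooth $\beta$-mixable binary proper loss, a link that makes it $\beta$-exp-concave. For a single binary loss, exp-concavity is therefore a matter of coordinates. The link depends on the loss, however. We ask what is gained when many losses are exp-concave under the *same* link, and we find that the learner then hardly needs to know which of them is in use.

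Low regret under many losses at once is now called omniprediction (Gopalan et al., 2022). Chernov and Vovk (2009) obtained regret $\ln(Nm)/\beta$ for a list of $m$ mixable proper losses, and Okoroafor et al. (2025) obtained $\tilde O(\sqrt{T\ln N})$ for all Lipschitz losses. The closest work is that of Liu et al. (2026). For all mixable binary proper losses they prove the upper bound $\tilde O(T^{1/3}(\ln N)^{2/3}/\beta)$ and the lower bound $\Omega(T^{1/3}/\beta)$. We know of no earlier bound below $T^{1/3}$ for the exp-concave subclass. Logarithmic regret for all Lipschitz or smooth proper losses is known when the experts are constant (Luo et al., 2024; Frongillo et al., 2026). Multi-class omniprediction for broader families of losses is studied by Hu et al. (2026) and in arXiv:2612.32399.

We prove the following bounds on the minimax regret over all 1-exp-concave proper losses. The last two rows are for fixed $N\ge2$. For general $N$, their upper bounds gain a term $\ln N$ whose coefficient can be taken arbitrarily close to one.

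| Classes | Minimax regret |
|---|---|
| $n=2$ | $(1+o(1))(\ln N+2\ln\ln T)$ |
| $n=3$ | between $\Omega(\ln T)$ and $O(\ln^7T)$ |
| $n\ge4$ | $T^{(n-3)/(n-1)}$, up to a factor $O(\ln^7T)$ |

The upper bounds need only convexity and mixability. They therefore hold with the constant $\beta$ of the Aggregating Algorithm, which can be larger than $\alpha$.

Our starting point is to read the characterization of Kamalaruban et al. (2015) as a regularity theorem: the curvature of an exp-concave proper loss cannot change quickly. In the binary case we use this to write the loss *exactly* as the mean of a random mixable loss, whose law is close in relative entropy to one fixed prior. Regret is linear in the loss, so no approximation error accumulates.

Section 2 fixes the definitions and the game. Section 3 states the results, first for binary losses, then for general links, and then for several classes. Section 4 lists what remains open. All proofs are in Appendix A.

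## 2 Preliminaries and Background

### 2.1 Notation

Let $\Delta^n$ be the simplex of distributions on $[n]=\{1,\dots,n\}$, with vertices $e_y$, and let $\mathbf 1$ be the all-ones vector. We write $\mathbb E_pf=\sum_yp_yf_y$. Inequalities between vectors are coordinatewise.

Derivatives $\mathsf D$ and Hessians $\mathsf H$ are taken on the tangent space $\{\delta:\sum_y\delta_y=0\}$. For symmetric bilinear forms on this space, $\preceq$ is the semidefinite order, and $|A|\preceq B$ means $-B\preceq A\preceq B$. The latter implies $A[\xi,\delta]^2\le B[\xi,\xi]\,B[\delta,\delta]$. The Fisher form is $G(p)[\xi,\delta]=\sum_y\xi_y\delta_y/p_y$.

### 2.2 Proper and Composite Losses

A loss is a map $\ell:\Delta^n\to[0,\infty]^n$ that is finite in the interior. It is *proper* if $p\cdot\ell(p)\le p\cdot\ell(q)$ for all $p,q$, and its Bayes risk is then $\underline L(p)=p\cdot\ell(p)$. Examples are the log loss $\ell^{\log}_y(p)=-\ln p_y$ and the square loss $\ell^{\rm sq}_y(p)=|e_y-p|^2$. An invertible link $\psi$ gives the composite loss $\ell\circ\psi^{-1}$.

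A loss is *convex* if every $\ell_y$ is convex, and *$\alpha$-exp-concave* if every $e^{-\alpha\ell_y}$ is concave. It is *$\beta$-mixable* if for all $p,q$ and $\tau\in(0,1)$ some $q_\tau$ satisfies
$$e^{-\beta\ell_y(q_\tau)}\ge(1-\tau)e^{-\beta\ell_y(p)}+\tau e^{-\beta\ell_y(q)}\qquad\text{for all }y.$$

Let $\mathcal E_n$ be the class of 1-exp-concave proper losses, and $\mathcal C_n$ the class of convex 1-mixable proper losses. Then $\mathcal E_n\subseteq\mathcal C_n$. Other values of $\alpha$ and $\beta$ reduce to these by scaling. Throughout,
$$r_y(p,q)=\ell_y(p)-\ell_y(q).$$

**Lemma 1.** *Let $\ell\in\mathcal C_n$ and let $p$ be an interior point.*

*(a) For every $q\in\Delta^n$, $\mathbb E_pe^{r(p,q)}\le1$. In particular $r_y(p,q)\le\ln(1/p_y)$.*

*(b) The loss is $C^1$ in the interior. The form $H=-\mathsf H\underline L$ satisfies $0\preceq H\preceq G$ and $\mathsf D\ell_y(p)\delta=-H(p)[e_y-p,\delta]$.*

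*(c) If $q\ge\lambda p$ with $0<\lambda<1$, then $\lambda H(q)\preceq H(p)$.*

*Parts (a) and (b) also hold for non-convex 1-mixable proper losses that are $C^1$ in the interior.*

Part (a) is the supermartingale property used by Chernov and Vovk (2009). The bound in (b) is due to van Erven et al. (2012). Part (c) is an integrated form of the convexity conditions in Reid and Williamson (2010) and Kamalaruban et al. (2015, Section 3.2). We include a proof so that no smoothness has to be assumed.

### 2.3 Game of Prediction with an Unknown Loss

In round $t$ the experts announce $q_t^1,\dots,q_t^N\in\Delta^n$, the learner announces $p_t\in\Delta^n$, and the outcome $y_t$ is revealed. The learner is never told the loss. Put
$$R_T(\ell,i)=\sum_{t\le T}\ell_{y_t}(p_t)-\sum_{t\le T}\ell_{y_t}(q^i_t),\qquad R_T(\ell)=\max_iR_T(\ell,i),$$
with $R_T(\ell,i)=-\infty$ if the expert's loss is infinite.

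For a class $\mathcal L$ of losses, the *minimax regret* $\mathcal R_T(\mathcal L,N)$ is the infimum over strategies of the supremum of $R_T(\ell)$ over all advice, all outcomes and all $\ell\in\mathcal L$. Strategies are deterministic. Randomization cannot lower expected losses that are convex under a common link, because the learner can average in the coordinates of that link.

## 3 Regret under All Exp-Concave Proper Losses

### 3.1 Mixture approach

All our strategies use a variant of defensive forecasting (Chernov et al., 2010). Put
$$\epsilon_t=(t+1)^{-2},\qquad\Omega_t=\{p\in\Delta^n:p\ge\epsilon_t\mathbf 1/n\},\qquad\Lambda=\ln\big(n(T+1)^2\big).$$
In round $t$ we write $\bar q=(1-\epsilon_t)q+\epsilon_t\mathbf 1/n$, which lies in $\Omega_t$.

**Lemma 2.** *Let $\pi$ be a probability measure on a space $\Theta$. Suppose that in round $t$ the learner is shown a real function $Z_t(\vartheta,p,y)$, measurable in $\vartheta\in\Theta$, such that $\sum_yp_ye^{Z_t(\vartheta,p,y)}\le1$ for all $\vartheta$ and all $p\in\Omega_t$. Then, before seeing $y_t$, the learner can choose a finitely supported distribution $\mu_t$ on $\Omega_t$ so that*
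$$\sum_{t\le T}\mathbb E_{p\sim\mu_t}\mathbb E_{\vartheta\sim\nu}Z_t(\vartheta,p,y_t)\le\mathrm{KL}(\nu\|\pi)+\ln4\tag{1}$$
*for every $T$ and every distribution $\nu$ under which the $Z_t$ are integrable.*

Unless stated otherwise, the learner predicts the mean of $\mu_t$. For $\ell\in\mathcal C_n$, convexity and Lemma 1(a) at $\mathbf 1/n$ give $\ell_y(\bar q)\le\ell_y(q)+\epsilon_t\ln n$. Hence
$$R_T(\ell,i)\le\sum_{t\le T}\mathbb E_{p\sim\mu_t}r_{y_t}(p,\bar q^i_t)+\ln n.\tag{2}$$
It remains to find one prior $\pi$ such that, for every loss and expert, the sum in (2) is controlled by the left side of (1) for some $\nu$ close to $\pi$.

### 3.2 Binary losses

Label the outcomes $0$ and $1$, and identify a forecast with the probability $p$ of outcome $1$. Let $w=-\underline L''$ be the weight function, so that $\ell_y'(p)=-(y-p)w(p)$. With $\sigma(s)=1/(1+e^{-s})$, define the *profile* of the loss by
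$$u(s)=p(1-p)w(p),\qquad p=\sigma(s).$$
This is its curvature relative to log loss, and Lemma 1(b) says that $0\le u\le1$.

For $\ell\in\mathcal C_2$, the function $pw$ is nondecreasing and $(1-p)w$ is nonincreasing. So either $u\equiv0$, or $u$ is positive and locally Lipschitz with
$$-\sigma u\le\dot u\le(1-\sigma)u\quad\text{a.e.},\tag{3}$$
where a dot denotes $d/ds$. For $\ell\in\mathcal E_2$, substituting $\ell_0'=u/(1-p)$ and $\ell_1'=-u/p$ into $\ell_y''\ge(\ell_y')^2$ gives
$$-\sigma u(1-u)\le\dot u\le(1-\sigma)u(1-u)\quad\text{a.e.}\tag{4}$$
This is the identity-link condition of Kamalaruban et al. (2015) in logit coordinates.

Let $g(s)=\ln(e+s)+2\ln\ln(e+s)$.

**Theorem 3.** *For $n=2$ there is a strategy, depending only on $N$, with the following guarantees for every $T$ and every proper loss $\ell$ with values in $[0,B]$, where $B=\infty$ is allowed.*

*(a) If $\ell$ is $\alpha$-exp-concave, then*
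$$R_T(\ell)\le\frac{\ln N+2g(\min\{\alpha B,\Lambda\})+11}{\alpha}.$$

*(b) If $\ell$ is convex and $\beta$-mixable, then for every $\gamma\in(0,1)$,*
$$R_T(\ell)\le\frac{\ln N+2g(\min\{\beta B,\Lambda\})+2\ln(1/\gamma)+11}{(1-\gamma)\beta}.$$

Thus the same forecasts have bounded regret under every bounded exp-concave proper loss. Part (b) covers, for example, all weights $p^{a-1}(1-p)^{b-1}$ with $a,b\in[0,1]$.

The prior is supported on profiles with values in $\{0,1\}$. These losses have the curvature of log loss on some intervals of forecasts and are flat elsewhere. The intervals are generated by a two-state Markov process, and (3) ensures that a multiple of $u$ is the mean of a nearby Markov process.

Markov priors on on–off patterns *in time* were used by Koolen et al. (2012). Liu et al. (2026) use a prior on V-shaped losses together with a relative entropy comparison. V-shaped losses are not mixable. Every loss in our prior is 1-mixable, so the learning rate can stay at one.

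The iterated logarithm in Theorem 3 is necessary, and so is its coefficient.

**Theorem 4.** *As $T\to\infty$, uniformly over $2\le N\le2^{T/2}$, both $\mathcal R_T(\mathcal E_2,N)$ and $\mathcal R_T(\mathcal C_2,N)$ equal*
$$(1+o(1))(\ln N+2\ln\ln T).$$

Each end of $[0,1]$ contributes one $\ln\ln T$. Near an end, a loss may imitate log loss down to an unknown scale and then flatten, and roughly $\ln T$ scales can be probed in $T$ rounds.

### 3.3 Link functions

Let $\psi:(0,1)\to\mathbb R$ be $C^1$ with $\psi'>0$. Let $\mathcal C^\psi$ consist of the 1-mixable binary proper losses that are continuous as maps into $[0,\infty]^2$, are $C^1$ on $(0,1)$, and have $\ell\circ\psi^{-1}$ convex. This includes the losses of this regularity that $\psi$ makes 1-exp-concave.

**Theorem 5.** *For every such $\psi$ there is a strategy, depending only on $\psi$ and $N$, such that for all $T$, all $\ell\in\mathcal C^\psi$ and all $\gamma\in(0,1)$,*
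$$R_T(\ell)\le\frac{\ln N+4\Lambda\ln(6/\gamma)+3}{1-\gamma}.$$
*For $\psi(p)=2\arcsin\sqrt p$ we have $\mathcal R_T(\mathcal C^\psi,2)=\Theta(\ln T)$.*

By Kamalaruban et al. (2015), every 1-mixable proper loss with a smooth positive weight function belongs to some $\mathcal C^\psi$. Each of these classes has logarithmic regret, with constants that do not depend on $\psi$. Polynomial lower bounds for mixable binary losses can therefore arise only because different losses need different links.

### 3.4 Multi-class losses

With more classes the curvature is a matrix field, which may be nearly singular in unknown directions. We compare it with a member of a coarse net, expand the difference over dyadic cells, and put a Gaussian prior on the coefficients. Shifting a Gaussian prior to control a linear functional is a standard PAC-Bayesian device (Langford and Shawe-Taylor, 2002; Audibert and Catoni, 2011).

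**Theorem 6.** *Let $n\ge3$, $T\ge2$ and $0<\gamma\le1/5$. There is a strategy such that, for every $\beta>0$ and every convex $\beta$-mixable proper loss,*
$$R_T(\ell)\le\frac{(1+5\gamma)\ln N+C_{n,\gamma}\,T^{\frac{n-3}{n-1}}\ln^7T}{\beta}.$$

**Theorem 7.** *For $N\ge2$ and all large $T$,*
$$\mathcal R_T(\mathcal E_3,N)\ge c\ln T,\qquad\mathcal R_T(\mathcal E_n,N)\ge c_n\,T^{\frac{n-3}{n-1}}\quad(n\ge4),$$
*where $c,c_n>0$. Both bounds hold already for uniformly bounded smooth losses, and the first for quadratic losses.*

The exponent comes from Lemma 1(c). At scale $h$ there are about $h^{-(n-1)}$ coefficients of size $h$, which cost $h^{3-n}$ in relative entropy. Ignoring the finer scales costs $Th^2$.

## 4 Conclusions

Mixability and exp-concavity are interchangeable for one binary loss, but not for a family of losses. When the family shares a convexifying link, one forecaster nearly matches the Aggregating Algorithm on every member. For the identity link we found the asymptotically exact price with two classes, and its polynomial order with any number of classes.

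We have not determined the logarithmic factors for $n\ge3$. Theorem 6 uses the horizon, covers only the identity link, and does not give an efficient algorithm. The binary strategy is more explicit, since its expectations over Markov paths solve linear systems of two differential equations, but we have not analysed its running time.

## References

- D. Adamskiy, W. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *JMLR*, 2016.
- J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 2011.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.
- A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.
- A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 2010.
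- R. Frongillo, H. Luo, N. Mehta and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
- P. Kamalaruban, R. Williamson and X. Zhang. Exp-concavity of proper composite losses. *COLT*, 2015. arXiv:1805.07737.
- J. Kivinen and M. Warmuth. Averaging expert predictions. *EuroCOLT*, 1999.
- W. Koolen, D. Adamskiy and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- J. Liu, H. Luo and L. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.
- H. Luo, S. Senapati and V. Sharan. Optimal multiclass U-calibration error and beyond. *NeurIPS*, 2024.
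- P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.
- M. Reid and R. Williamson. Composite binary losses. *JMLR*, 2010.
- *The sample complexity of multi-class omniprediction.* arXiv:2612.32399, 2026.
- T. van Erven. From exp-concavity to mixability. Blog post, 2012.
- T. van Erven, M. Reid and R. Williamson. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.
- V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.

## Appendix A. Proofs

**Proof (Lemma 1).** (a) Mixability gives $\ell_y(q_\tau)\le\ell_y(p)-\ln(1-\tau+\tau e^{r_y(p,q)})$. Properness then forces $\mathbb E_p\ln(1-\tau+\tau e^{r(p,q)})\le0$. Divide by $\tau$ and let $\tau\downarrow0$.

(b) The convex functions $\ell_y$ are locally Lipschitz. Properness at $p$ and at $q$ gives
$$0\le p\cdot(\ell(q)-\ell(p))\le(p-q)\cdot(\ell(q)-\ell(p))=O(|p-q|^2).$$
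So $q\mapsto p\cdot\ell(q)$ has derivative zero at $p$. Subdifferentials of finite convex functions add, so every $\ell_y$ is differentiable at $p$. A differentiable convex function is $C^1$. The rest of (b) does not use convexity.

We have $\mathsf D\underline L(p)\xi=\xi\cdot\ell(p)$, and hence $H[\xi,\delta]=-\xi\cdot\mathsf D\ell(p)\delta$. Taking $\xi=e_y-p$ gives the formula for $\mathsf D\ell_y$. Concavity of $\underline L$ gives $H\succeq0$.

Put $b_y=H(p)[e_y-p,\delta]$. Integrating the formula for $\mathsf D\ell_y$ gives
$$r_y(p,p+\tau\delta)=\tau b_y+o(\tau),\qquad\mathbb E_pr(p,p+\tau\delta)=-\tfrac12\tau^2H[\delta,\delta]+o(\tau^2).$$
Expanding (a) to second order yields $\mathbb E_pb^2\le H[\delta,\delta]$. Since $H[\delta,\delta]=\sum_y\delta_yb_y$, Cauchy–Schwarz gives $H[\delta,\delta]^2\le G[\delta,\delta]\,H[\delta,\delta]$.

(c) Fix $z\in\Delta^n$ and put $p_\tau=z+\tau(p-z)$. The derivative of $\underline L(p_\tau)/\tau$ in $\tau$ is $-z\cdot\ell(p_\tau)/\tau^2$. Therefore
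$$\underline L(p_\lambda)/\lambda-\underline L(p)=\int_\lambda^1\tau^{-2}\,z\cdot\ell(p_\tau)\,d\tau.$$
The right side is convex in $p$, so $H(p)-\lambda H(p_\lambda)\succeq0$. Every $q\ge\lambda p$ equals $p_\lambda$ for some $z$. ∎

**Proof (Lemma 2).** In round $t$ define
$$W(\vartheta)=\exp\sum_{j<t}\mathbb E_{p\sim\mu_j}Z_j(\vartheta,p,y_j),\qquad M=\int W\,d\pi,\qquad S_y(p)=\int We^{Z_t(\cdot,p,y)}\,d\pi.$$
For every $q\in\Delta^n$ we have $q\le\bar q/(1-\epsilon_t)$, so $q\cdot S(\bar q)\le M/(1-\epsilon_t)$.

The convex hull of $S(\Omega_t)$ must then contain a point with all coordinates at most $M/(1-\epsilon_t)^2$. Otherwise a separating hyperplane would give $q\in\Delta^n$ with $q\cdot S(p)\ge M/(1-\epsilon_t)^2$ for all $p\in\Omega_t$. Let $\mu_t$ represent such a point.

By Jensen's inequality, $M$ grows in round $t$ by a factor of at most $(1-\epsilon_t)^{-2}$. Since $\prod_t(1-\epsilon_t)=1/2$, we always have $M\le4$. Now apply the Donsker–Varadhan inequality $\mathbb E_\nu\ln W\le\mathrm{KL}(\nu\|\pi)+\ln\int W\,d\pi$. ∎

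**Proof (Theorem 3).** *Step 1: general profiles.* For measurable $x:\mathbb R\to[0,1]$, $p=\sigma(s_0)$ and $q=\sigma(s)$, define
$$r^x_y(p,q)=\int_{s_0}^{s}(y-\sigma(\tau))\,x(\tau)\,d\tau.$$
This is linear in $x$, and $r^u=r$. As a function of $s$, the quantity $\mathbb E_pe^{r^x}$ has a.e. derivative
$$x(s)\big[p(1-q)e^{r^x_1}-(1-p)qe^{r^x_0}\big].$$
The bracket has the sign of $s_0-s+r^x_1-r^x_0=\int_{s_0}^s(x-1)$. The maximum is therefore at $s=s_0$, and $\mathbb E_pe^{r^x}\le1$.

*Step 2: the strategy.* Let $X:\mathbb R\to\{0,1\}$ be the following random path. The value $X(0)$ is a fair bit. For $s>0$ the path jumps up at rate $a_0(s)=e^{-s}$ and down at rate $b_0(s)=e^{-g(s)}$. Each rate has integral one over $(0,\infty)$. Given $X(0)$, the path $s\mapsto X(-s)$ is an independent copy.

Let $\pi$ be the law of $(i,X)$, with $i$ uniform on $[N]$ and independent of $X$. Apply Lemma 2 to $Z_t=r^X_y(p,\bar q^i_t)$. Up to time $T$, all logits involved lie in $[-\Lambda,\Lambda]$.

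*Step 3: paths with a given mean.* Let $v:[0,\Lambda]\to(0,1)$ be Lipschitz. Start a two-state process in state 1 with probability $v(0)$, and give it the up and down rates
$$a=\dot v_+/(1-v),\qquad b=\dot v_-/v,$$
where $\dot v_\pm$ are the positive and negative parts of $\dot v$. Its mean is $v$, because $v$ solves the forward equation $\dot v=a(1-v)-bv$.

Given the initial state, the log likelihood ratio against rates $a_0,b_0$ is the sum of the log rate ratios at the jumps, minus the integrated difference of the active rates. Its expectation is
$$\int_0^\Lambda\Big[(1-v)\Big(a\ln\frac a{a_0}-a+a_0\Big)+v\Big(b\ln\frac b{b_0}-b+b_0\Big)\Big]\le\int_0^\Lambda\Big[\dot v_+\ln\frac a{a_0}+\dot v_-\ln\frac b{b_0}+a_0+b_0\Big].\tag{5}$$

*Step 4: the cost of a loss.* Rescale so that $\ell\in\mathcal E_2$ in case (a) and $\ell\in\mathcal C_2$ in case (b). If $u\equiv0$, then (2) suffices. Otherwise put $v=(1-\gamma)u$. Let $\nu$ fix the expert $i$, use the process of Step 3 on both sides of $0$, and use the prior rates outside $[-\Lambda,\Lambda]$. Then
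$$\mathbb E_\nu Z_t=(1-\gamma)\,r_y(p,\bar q^i_t).$$

Conditions (3) and (4) are invariant under $s\mapsto-s$, so it is enough to consider $s>0$. Since $1-\sigma\le e^{-s}$, condition (3) gives
$$\dot v_+\le e^{-s},\qquad b\le1,\qquad a\le Ae^{-s},$$
with $A=1/\gamma$. In case (a), condition (4) allows $A=1$. So (5) is at most $\ln A+2+\int_0^\Lambda\dot v_-g$.

Write $\dot v_-=\dot v_+-\dot v$ and integrate by parts. With $M_+=\int_0^\Lambda v$,
$$\int_0^\Lambda\dot v_-g\le\int_0^\infty e^{-s}g(s)\,ds+g(0)+\int_0^\Lambda v\dot g\le2+g(M_+).$$
Here the first integral is at most $g(1)<2$ by concavity. The last is at most $\int_0^{M_+}\dot g$, because $v\le1$ and $\dot g$ is decreasing.

Define $M_-$ in the same way on the negative half-line. If the rescaled loss has values in $[0,B]$, then $\int u\,ds=\int(\ell_0-\ell_1)'\,dp\le2B$. Hence $(M_++M_-)/2\le\min\{B,\Lambda\}$. The initial bit costs at most $\ln2$, so concavity of $g$ gives
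$$\mathrm{KL}(\nu\|\pi)\le\ln N+2g(\min\{B,\Lambda\})+2\ln A+8+\ln2.$$
Combine this with (1) and (2), and note that $8+4\ln2<11$. In case (a), let $\gamma\downarrow0$. ∎

**Proof (Theorem 4).** The upper bound is Theorem 3(b) with $\gamma=1/\ln\ln T$. The adversary for the lower bound resembles those used for adaptive regret (Adamskiy et al., 2016), with scales of probability in place of starting times.

For $a,b\ge0$, let $\ell^{a,b}$ be the proper loss with $\ell_0(0)=\ell_1(1)=0$ and
$$w(p)=\frac1{(p+a)(1-p+b)}.$$
The function $1/|\ell_1'|=(p+a)(1+b/(1-p))$ has derivative at least one, which means $\ell_1''\ge(\ell_1')^2$. The same holds for $\ell_0$ by symmetry, so $\ell^{a,b}\in\mathcal E_2$.

Suppose a strategy guarantees regret at most $R$ on $\mathcal E_2$ at time $T$, where $R\ge1$. For the losses $\ell^{a,b}$ the guarantee also holds at earlier times, since we can append rounds in which all experts predict $0$ and the outcome is $0$. Put
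$$J=\Big\lfloor\frac{\ln T}{2\ln\ln T}\Big\rfloor,\qquad x_j=J^{-j},\qquad\kappa=\frac{4R}J,$$
and assume for now that $\kappa\le1$.

*Phase 1.* Run stages $j=J,J-1,\dots,1$, where stage $j$ has $J^j$ rounds. Expert 1 predicts $0$ and all others predict $x_j$. The outcome is $0$ until the first round with $p_t\le\kappa x_j$. In that round the outcome is $1$, the phase ends, and we set $a=\kappa x_j$.

Such a round must occur. Indeed $\ell_0^{0,1}(p)\ge p/2$, so otherwise the regret against expert 1 would be at least $J\kappa/2=2R$.

*Phase 2.* Repeat with $0$ and $1$ exchanged, and let $b$ be the corresponding value. Under $\ell^{1,0}$, expert 1 lost only $\ln2$ in Phase 1. Since $2R-\ln2>R$, this phase also ends.

*Phase 3.* Play $\lfloor\log_2(N-1)\rfloor$ rounds with experts $2,\dots,N$. Split those that have not yet erred in this phase as evenly as possible between the predictions $0$ and $1$. Choose an outcome to which the learner gives probability at most $1/2$. Some expert $i$ never errs.

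The phases use at most $4J^J+T/2\le T$ rounds for large $T$. We now evaluate the regret against $i$ under $\ell=\ell^{a,b}$, where $a,b\le1/J$. If Phase 1 ends in stage $j$, its last round contributes at least
$$\int_a^{x_j}\frac{1-p}{(1-p+b)(p+a)}\,dp\ge\Big(1-\frac2J\Big)\ln\frac1{2\kappa}.$$
For $x\le1/2$ we have $\ell_0(x)\le\min\{2x,x^2/a\}$. In the other rounds of Phase 1, expert $i$ therefore loses at most
$$2+\sum_{k>j}\frac{x_k}a\le2+\frac2{J\kappa}\le3.$$
Phase 2 is symmetric. Each round of Phase 3 contributes at least $\min_y\ell_y(1/2)=\ln2-o(1)$. Adding the contributions gives
$$R+2\ln R\ge(1-o(1))(\ln N+2\ln J).$$

If $\kappa>1$, the same inequality follows from $R>J/4$ and Phase 3 alone under log loss. Since $\ln J\sim\ln\ln T$, the theorem follows. ∎

The remaining lower bounds use a device of Liu et al. (2026). Draw the outcomes independently from fixed distributions $z_t$. After the game, choose two losses $\ell^1,\ell^2$ whose sum is a proper loss fixed in advance. Under that sum the learner cannot beat $z_t$ in expectation, so
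$$\mathbb E\big[R_T(\ell^1,1)+R_T(\ell^2,2)\big]\ge\mathbb E\sum_t\Gamma_t,\qquad\Gamma_t=\sum_{i=1}^2\big(\ell^i_{y_t}(z_t)-\ell^i_{y_t}(q^i_t)\big).\tag{6}$$
In unused rounds both experts predict $z_t$. Any further experts copy expert 1.

**Proof (Theorem 5).** *Upper bound.* Put $k=w/\psi'$. Convexity of $\ell\circ\psi^{-1}$ says that $pk$ is nondecreasing and $(1-p)k$ is nonincreasing. So either $k\equiv0$, or $\ln k(\sigma(s))$ is 1-Lipschitz in $s$. In the first case the loss is constant and can be ignored.

Let $u^*\le1$ be the pointwise supremum of the profiles in $\mathcal C^\psi$, and let $k^*$ be the corresponding supremum of the functions $k$. Then $\ln k^*(\sigma(s))$ is also 1-Lipschitz. Hence $v=(1-\gamma)u/u^*$ satisfies $0<v\le1-\gamma$ and $|\dot v|\le2v$.

Use the construction of Theorem 3 with $a_0=b_0=1$ and $Z_t=r_y^{Xu^*}(p,\bar q^i_t)$, and predict $\psi^{-1}(\mathbb E_{\mu_t}\psi)$. The process with mean $v$ again gives $\mathbb E_\nu Z_t=(1-\gamma)r$. Its rates are at most $2/\gamma$, so (5) yields
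$$\mathrm{KL}(\nu\|\pi)\le\ln(2N)+4\Lambda\big(\ln(2/\gamma)+1\big).$$
Since $-1/p\le\ell_1'\le0\le\ell_0'\le1/(1-p)$, we have $\ell_y(\bar q)\le\ell_y(q)-\ln(1-\epsilon_t)$. So (2) still holds, and (1) gives the bound.

*Lower bound.* For the arcsine link, the composite partial losses have derivatives $ue^{s/2}$ and $-ue^{-s/2}$. They are convex if $|\dot u|\le u/2$. The loss is 1-mixable if $0<u\le1$, because the slope $-e^{\ell_0-\ell_1-s}$ of the curve $(e^{-\ell_0},e^{-\ell_1})$ is then nonincreasing in its first coordinate.

Let $\phi(s)=\min\{1,(2-|s|)_+\}$. For signs $\varsigma_j$, give $\ell^1$ and $\ell^2$ the profiles
$$\tfrac12\pm\tfrac18\sum_{j\ge1}\varsigma_j\phi(s+4j),$$
normalized by $\ell_0(0)=\ell_1(1)=0$. Both losses lie in $\mathcal C^\psi$, and their sum is log loss.

Stage $j$ has $\lceil1/z\rceil$ rounds with $z_t=z=\sigma(-4j)$, and the experts predict $\sigma(-4j\pm\eta)$ with $\eta=1/64$. Let $S_j$ be the sum of $y_t-z$ over the stage, and let $\varsigma_j$ be its sign. Since $|\sigma(-4j+x)-z|\le2|x|z$ for $|x|\le1$,
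$$\Gamma_t\ge\varsigma_j\eta(y_t-z)/4-\eta^2z.$$
With probability at least $1/4$ the stage contains no outcome $1$, so $\mathbb E|S_j|\ge1/4$. Each stage thus contributes at least $\eta/16-2\eta^2>0$ to (6). There is room for $\Omega(\ln T)$ stages. ∎

**Proof (Theorem 6).** Take $\beta=1$, $d=n-1$ and $\Omega=\Omega_T$. Constants $C$ depend only on $n$, while $O(\cdot)$ may also depend on $\gamma$. Put
$$\kappa=c\gamma/\Lambda,\qquad\omega=c/\Lambda^3,$$
where $c=c(n)\le1/2$ is chosen in Step 5. Let $K\ge0$ be the least integer with $2^K\ge T^{1/d}/\Lambda$. Then $K+1\le C\Lambda$.

By Lemma 1(a), $|r_y|\le\Lambda$ on $\Omega\times\Omega$. Replacing $\ell$ by $(1-1/T)\ell+\ell^{\log}/T$ therefore changes the sum in (2) by at most $2\Lambda$. It preserves convexity and all conclusions of Lemma 1. We work with these modified losses, which satisfy $H\succeq G/T$.

*Step 1: cells and a net.* Let $\rho(p,q)=\max_y|\ln(p_y/q_y)|$. Lemma 1(c) gives
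$$e^{-\rho(p,q)}H(p)\preceq H(q)\preceq e^{\rho(p,q)}H(p).\tag{7}$$
Suppose $p,q\in\Omega$ and $0<\rho=\rho(p,q)\le1/4$. The point $z=p+(q-p)/(4\rho)$ satisfies $z\ge p/2$. Convexity and Lemma 1(a) give
$$\ell_y(q)-\ell_y(p)\le4\rho\,r_y(z,p)\le8\Lambda\rho.\tag{8}$$

The coordinates $(\ln(p_y/p_n))_{y<n}$ map $\Omega$ into $[-\Lambda,\Lambda]^d$. Dyadic cubes of side $2^{-k-1}$ give nested partitions $\mathcal P_k$ of $\Omega$, for $k\ge0$, into at most $C(2^k\Lambda)^d$ cells of $\rho$-diameter at most $2^{-k}$. Fix a point $z_Q$ in each cell $Q$.

Take the first level whose diameter bound is at most $\kappa/(64\Lambda)$. At each of its points $z_Q$, record

- the numbers $r_y(z_Q,\mathbf 1/n)$, to within $\kappa/4$;
- the matrix of $H(z_Q)$ in a $G(z_Q)$-orthonormal basis, to within $\kappa/(8T)$ in operator norm.

Let $\mathcal N$ contain one loss for each record that occurs. Then $\ln|\mathcal N|=O(\Lambda^{3d+1})$. By (7), (8) and $H\succeq G/T$, a loss $\ell$ and the loss $\ell^0\in\mathcal N$ with the same record satisfy, on $\Omega$,
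$$|H-H^0|\preceq\kappa H^0,\qquad|r_y-r^0_y|\le\kappa.\tag{9}$$

*Step 2: expansion.* For each $k\le K$ and $Q\in\mathcal P_k$, choose a basis that is orthonormal for $H^0(z_Q)$. Take the $d(d+1)/2$ forms whose matrices in this basis have ones in positions $(a,b)$ and $(b,a)$ and zeros elsewhere, and multiply them by the indicator of $Q$. Call the resulting fields $A_j$. They depend only on $\ell^0$ and satisfy $|A_j|\preceq eH^0$. At any point, at most $C\Lambda$ of them are nonzero.

Let $E=H-H^0$. Put $E_k=E(z_Q)$ on $Q\in\mathcal P_k$, and $E_{-1}=0$. By (7) and (9),
$$|E_K|\preceq e\kappa H^0,\qquad|E-E_K|\preceq C2^{-K}H^0.\tag{10}$$
Likewise, on $Q\in\mathcal P_k$ the form $E_k-E_{k-1}$ is constant and satisfies $|E_k-E_{k-1}|\preceq C2^{-k}H^0(z_Q)$. Hence $E_K=\sum_j\theta_j^*A_j$ with
$$|\theta^*|^2\le C\Lambda^d\sum_{k\le K}2^{k(d-2)}.\tag{11}$$

*Step 3: one round.* Fix $p,q\in\Omega$, and put $\delta=q-p$ and $p_\tau=p+\tau\delta$. For a field $A$ of forms, define
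$$r_y^A=\int_0^1A(p_\tau)[e_y-p_\tau,\delta]\,d\tau.$$
Lemma 1(b) gives $r^H=r$. Put
$$f(\tau)=H^0(p_\tau)[\delta,\delta],\qquad D=-\mathbb E_pr^0=\int_0^1\tau f(\tau)\,d\tau,\qquad V=\frac D{6\Lambda}.$$

Let $m=e^{-\Lambda}$, so that $p,q\ge m\mathbf 1$. From $H^0\preceq G$ we get
$$H^0(p_\tau)[e_y-p_\tau,e_y-p_\tau]\le\frac1{p_{\tau,y}}\le\frac1{(1-\tau+\tau m)\,p_y}.$$
For $\tau\le m$ we have $p/2\le p_\tau\le2p$, so $f(0)/2\le f(\tau)\le2f(0)$ by (7). It follows that $\int_0^1(\tau+m)f\le12D$. By Cauchy–Schwarz,
$$\Big(\int_0^1\sqrt{\frac{f(\tau)}{1-\tau+\tau m}}\,d\tau\Big)^2\le12D\int_0^1\frac{d\tau}{(\tau+m)(1-\tau+\tau m)}\le C\Lambda^2V.$$
Consequently, whenever $|A|\preceq aH^0$ on $\Omega$,
$$|r^A_y|\le Ca\Lambda\sqrt{V/p_y},\qquad|\mathbb E_pr^A|\le aD=6a\Lambda V.\tag{12}$$
Let $X_y=(r_y^{A_j})_j$. Minkowski's integral inequality and the same estimate give
$$|X_y|^2\le C\Lambda^3V/p_y.\tag{13}$$

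*Step 4: the strategy.* We use four functions $F$ of the outcome with $\mathbb E_pe^F\le1$.

(i) $F=r^0$, by Lemma 1(a).

(ii) $F=r^0/2+V$. Let $\zeta=e^{r^0/2}\ge e^{-\Lambda/2}$. Then
$$\zeta-1-\ln\zeta\le\big(\tfrac12+(-\ln\zeta)_+\big)(\zeta-1)^2\le\Lambda(\zeta-1)^2.$$
The first inequality follows from Taylor's theorem for $\zeta\ge1$, and from the power series in $1-\zeta$ for $\zeta<1$. By (i), $\mathbb E_p(\zeta-1)^2\le2(1-\mathbb E_p\zeta)$. Taking expectations gives $D/2\le3\Lambda(1-\mathbb E_p\zeta)$, that is, $\mathbb E_p\zeta\le1-V$.

(iii) $F=U-V/2$, where $U_y=\min\{1,V/(4np_y)\}$. This follows from $e^U\le1+2U$ and $\mathbb E_pU\le V/4$.

(iv) $F=\widetilde W:=W-W^2/2-\mathbb E_pW-\mathbb E_pW^2/2$, for any real function $W$ of the outcome. This follows from $e^{x-x^2/2}\le1+x+x^2/2$ (compare Bercu and Touati, 2008).

For a coefficient vector $\theta$, take $W_y=\chi_y\,\theta\cdot X_y$, where $\chi_y$ is the indicator of $U_y<1$. Combine (i)–(iv) with weights $1-3\gamma,\gamma,\gamma,\gamma$. This gives
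$$Z=\lambda r^0+\gamma\big(U+V/2+\widetilde W\big),\qquad\lambda=1-5\gamma/2,$$
and $\mathbb E_pe^Z\le1$ by convexity of the exponential.

Apply Lemma 2 to $Z$ with $\vartheta=(i,\ell^0,\theta)$ and $q=\bar q^i_t$. Under the prior, $(i,\ell^0)$ is uniform on $[N]\times\mathcal N$, and $\theta$ is an independent centred Gaussian vector with covariance $\omega I$.

*Step 5: the comparison.* Given $\ell$ and $i$, let $\nu$ fix $i$ and the loss $\ell^0$ of (9), and shift the mean of $\theta$ to $\lambda\theta^*/\gamma$. Then $\gamma\,\mathbb E_\nu W_y=\lambda\chi_yr_y^{E_K}$.

If $\chi_y=1$ then $V/p_y=4nU_y$, and if $\chi_y=0$ then $p_y\le V/(4n)$. So (10), (12) and (13) give
$$\mathbb E_\nu W_y^2\le C\Big(\frac{\kappa^2\Lambda^2}{\gamma^2}+\omega\Lambda^3\Big)U_y\le\frac{U_y}2,$$
$$|\mathbb E_p\mathbb E_\nu W|\le\frac1\gamma\Big(|\mathbb E_pr^{E_K}|+\sum_{y:\chi_y=0}p_y|r_y^{E_K}|\Big)\le\frac{C\kappa\Lambda}\gamma V\le\frac V4,$$
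once $c$ is small enough. In particular $\mathbb E_p\mathbb E_\nu W^2\le V/8$. Substituting into $Z$,
$$\mathbb E_\nu Z_y\ge\lambda\big(r^0_y+\chi_yr_y^{E_K}\big)+\tfrac34\gamma U_y.$$

If $\chi_y=0$, then $U_y=1$, and (9) gives $|r_y-r^0_y|\le\kappa\le\frac34\gamma U_y$. If $\chi_y=1$, then (10) and (12) give
$$|r_y-r^0_y-r_y^{E_K}|\le C2^{-K}\Lambda\sqrt{U_y}\le\tfrac34\gamma U_y+C4^{-K}\Lambda^2/\gamma.$$
In both cases $\mathbb E_\nu Z_y\ge\lambda r_y-C4^{-K}\Lambda^2/\gamma$. By (1),
$$\lambda\sum_t\mathbb E_{p\sim\mu_t}r_{y_t}(p,\bar q^i_t)\le\ln(4N|\mathcal N|)+\frac{|\theta^*|^2}{2\gamma^2\omega}+\frac{CT4^{-K}\Lambda^2}\gamma.$$

The last term is $O(\Lambda^4T^{1-2/d})$. By (11), the middle term is $O(\Lambda^6)$ for $d=2$, and $O(\Lambda^{d+3}+\Lambda^5T^{1-2/d})$ for $d\ge3$. With the bound on $\ln|\mathcal N|$, the right side is $\ln N+O(\Lambda^7T^{1-2/d})$. Finally use (2) and $1/\lambda\le1+5\gamma$. ∎

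**Proof (Theorem 7).** We apply (6) with $\ell^1+\ell^2=2\ell^{\rm sq}$.

*Three classes.* If $0\preceq A\preceq2I$, the loss $A[e_y-p,e_y-p]$ is proper. It is $\frac18$-exp-concave because
$$(\mathsf D\ell_y\,\delta)^2\le16A[\delta,\delta]=8\,\mathsf H\ell_y[\delta,\delta].$$
For $\theta\in[0,1]$ this applies to $\ell^1_y(p)=((1,\theta,0)\cdot(e_y-p))^2$ and to $\ell^2=2\ell^{\rm sq}-\ell^1$.

Let $z_t=q^2_t=(\frac12,0,\frac12)$. Stage $k=1,\dots,K$ has $16^{k-1}$ rounds, in which
$$q_t^1=\Big(\frac12-\frac{c_k}4,\ \frac14,\ \frac14+\frac{c_k}4\Big).$$
Put $\xi_t=1$ if $y_t=1$ and $\xi_t=-1$ if $y_t=3$, and let $S_k$ be the sum of the $\xi_t$ in stage $k$. With $\operatorname{sign}0=1$, set
$$c_1=\tfrac12,\qquad c_{k+1}=c_k+4^{-k}\operatorname{sign}S_k,\qquad\theta=c_{K+1}.$$

In stage $k$ we have $\Gamma_t=\xi_tx_k-x_k^2$, where $x_k=(\theta-c_k)/4$. This number has the sign of $S_k$, and $4^{-k}/6\le|x_k|\le4^{-k}/3$. Khintchine's inequality gives $\mathbb E|S_k|\ge4^{k-1}/\sqrt3$. Each stage therefore contributes at least $\frac1{24\sqrt3}-\frac1{144}>\frac1{60}$ to (6). Take $K=\lfloor\log_{16}T\rfloor$ and divide the losses by 8.

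*Four or more classes.* Choose $z_1,\dots,z_T\ge\mathbf 1/(2n)$ at mutual distances greater than $2h$, where $h=cT^{-1/(n-1)}$ and $c=c(n)\le1/(2n)$. Let $v$ be the unit vector in the direction $e_1-\mathbf 1/n$. Then $\xi_t=v\cdot(e_{y_t}-z_t)$ satisfies $|\xi_t|\ge1/(2n)$.

Fix a smooth function $\phi$ on the tangent space, supported in the unit ball and equal to $(v\cdot x)^2/2$ for $|x|\le1/2$. Define
$$\Psi(p)=h^3\sum_t\operatorname{sign}(\xi_t)\,\phi\Big(\frac{p-z_t}h\Big),\qquad f_y(p)=-\Psi(p)-\mathsf D\Psi(p)(e_y-p),$$
and let $\ell^1=\ell^{\rm sq}+\lambda f$ and $\ell^2=\ell^{\rm sq}-\lambda f$.

The bumps have disjoint supports, so the derivatives of $\Psi$ up to order three are bounded in terms of $n$ alone. For small $\lambda=\lambda(n)\le1$, the functions $|p|^2\pm\lambda\Psi$ are convex, so both losses are proper. For small $\lambda$ their partial losses also have Hessians at least $I$ and gradients of norm at most 4. They are therefore $\frac1{16}$-exp-concave.

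Let the experts predict $z_t\pm\eta hv$ with $\eta=\lambda/(4n)$. For $|x|<h/2$,
$$f_{y_t}(z_t+xv)=-\operatorname{sign}(\xi_t)\,h\,(x\xi_t-x^2/2).$$
Hence
$$\Gamma_t=2\lambda\eta h^2|\xi_t|-2\eta^2h^2\ge2\eta^2h^2.$$
By (6), on some outcome sequence one of the two regrets is at least $\eta^2Th^2=\eta^2c^2\,T^{(n-3)/(n-1)}$. Dividing the losses by 16 completes the proof. ∎
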